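# Bounding Generalization by Contrasting Two Samples: A Short Proof of the REF Complexity Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Teng et al. (2023) bounds the excess risk of stochastic gradient descent (SGD) on convex and smooth losses by a multiple of their REF Complexity plus a vanishing remainder. We give a short, self-contained proof. The idea is to run the stability argument on the *difference of the losses at two training samples*. The gradient of this difference is controlled directly by the gradient noise, which is the quantity that the theorem assumes to be small. No optimization analysis is then needed. The proof uses fewer assumptions and gives a stronger conclusion: the bound holds with the REF Complexity term deleted, and with a remainder of the original order.

## 1. Introduction

A generalization measure aims to rank trained models without a validation set. Teng et al. (2023) proposed one such measure, REF Complexity, which compares how well an algorithm fits noise with how well it fits signal. Their main theorem (Theorem 4.4 in their paper) bounds the excess risk of SGD through this measure.

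The original proof uses six lemmas, and most of its length comes from a mismatch. The hypotheses control the *variance* of the stochastic gradients, while the standard stability argument produces their *norms*. Closing this gap takes a descent analysis for the cumulative gradient and a Hessian argument for the last gradient. The resulting terms must then be balanced and estimated. Can the stability argument be made to produce the variance in the first place?

It can. When the sample $z_1$ is replaced by a fresh copy, we use a second training sample $z_2$ as a reference and work with the *contrast*

$$h(\theta)=\ell(\theta;z_1)-\ell(\theta;z_2).$$

Subtracting the reference does not change the generalization gap, because both runs train on $z_2$ and have the same expected loss on it. It also fits the dynamics, because a step on $z_1$ is a step on $z_2$ corrected by $-\eta\nabla h$. Finally, the full gradient cancels in $\nabla h$, so only gradient noise remains.

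This paper makes two contributions:

1. We prove the theorem from one lemma with three short steps. The proof invokes no stability or optimization result, and it has no tuned parameter or case split.
2. We show that the REF Complexity term is unnecessary in this theorem. So are the assumptions of non-increasing gradient noise and bounded initial loss.

## 2. Related Work

**Algorithmic stability.** Replacing one sample to bound generalization is classical (Bousquet & Elisseeff, 2002), and coupling two SGD runs through common indices is due to Hardt et al. (2016). The closest argument to ours is the mean-square on-average stability analysis of Lei & Ying (2020), on which Teng et al. (2023) build. We keep that framework.

Lei and Ying bound stability by the cumulative training loss. For non-negative losses that stay bounded in expectation along the trajectory, and $\eta\le\min\{2/M,1/\sqrt t\}$, this already gives a vanishing gap when $t=o(n^2)$. The theorem considered here restricts only the cumulative gradient noise, and it allows larger $t$.

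**Variance-dependent bounds.** Kuzborskij & Lampert (2018) and Zhou et al. (2018) bring gradient variance into stability bounds. Both assume Lipschitz losses and retain a term involving the initial risk. Vary et al. (2026) avoid the Lipschitz assumption for multipass SGD with contractive updates. They center at the population gradient, assume a covariance bound at every parameter, and separately control the correlation between iterates and samples. Centering at another training sample lets exchangeability handle that correlation, and it requires only the empirical variance along the trajectory.

**Borrowed ingredients.** Our Step 3 splits a sampling indicator into its mean and a centered part. This is the expectation-variance decomposition of Lei et al. (2023), who apply it to uncentered gradient norms. The expansion factor $\sqrt{1+\eta^2M^2}$ in Step 2 is standard for monotone operators; see Farnia & Ozdaglar (2021) for its use in stability. The reference sample is an instance of the classical control variate idea, and gradient differences between training batches were used as an early-stopping signal by Forouzesh & Thiran (2021). What we add is the use of one contrast in both the gap identity and the SGD recursion.

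## 3. Preliminaries

This section recalls the setting of Teng et al. (2023) and the coupling used in the proof.

### 3.1. Basic Notations

**Data Distribution.** A sample $(x,y)\sim\mathcal P$ satisfies $y=f(x;\theta^*)+\epsilon$. The dataset $\mathcal D$ consists of $n\ge2$ independent samples. Replacing each response by $f(x_i;\theta^*)$ gives the signal dataset $\mathcal D_{\rm sig}$, and replacing it by $\epsilon_i$ gives the noise dataset $\mathcal D_{\rm noi}$. Their sample distributions are $\mathcal P_{\rm sig}$ and $\mathcal P_{\rm noi}$.

**Loss.** For a loss $\ell(\theta;z)$ with $\theta\in\mathbb R^p$, write $\mathcal L_n(\theta;\mathcal D)$ for the training loss and $\mathcal L(\theta;\mathcal P)$ for the population risk, which is taken to be finite. The risks under $\mathcal P$, $\mathcal P_{\rm sig}$ and $\mathcal P_{\rm noi}$ are minimized at $\theta^*$, $\theta^*$ and $0$, respectively. The excess risk $\mathcal E\ge0$ is the population risk minus its minimum. A loss is $M$-smooth if its gradient in $\theta$ is $M$-Lipschitz.

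**Algorithm.** On a dataset $(z_1,\dots,z_n)$, SGD runs

$$\theta_0=0,\qquad \theta_{j+1}=\theta_j-\eta\nabla\ell(\theta_j;z_{i_j}),\tag{1}$$

where the indices $i_j$ are uniform on $[n]$ and independent of each other and of the data. We write $\mathcal A_j(\mathcal D)$ for the $j$-th iterate on $\mathcal D$. Expectations cover both the data and the indices. The horizon $t$ and the stepsize $\eta$ may depend on $n$.

### 3.2. Algorithmic Stability

Let $z_1'$ be an independent copy of $z_1$. The *coupled run* $\theta_j'$ is SGD on $(z_1',z_2,\dots,z_n)$ with the same indices as in (1). It is independent of $z_1$. Exchanging $z_1$ and $z_1'$ exchanges the two runs and preserves the joint law of the samples and indices.

## 4. Bounding Generalization via Contrasts

We recall REF Complexity in Section 4.1 and state the theorem in Section 4.2.

### 4.1. REF Complexity

REF Complexity is the relative decrease of the training loss on noise, divided by the relative decrease on signal:

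$$\mathcal T_n^\alpha(\mathcal D,\mathcal A_t)=\frac{1-\mathbb E_\epsilon\big[\mathcal L_n(\mathcal A_t(\mathcal D_{\rm noi});\mathcal D_{\rm noi})/\mathcal L_n(0;\mathcal D_{\rm noi})\big]}{1-\mathcal L_n(\mathcal A_t(\mathcal D_{\rm sig});\mathcal D_{\rm sig})/\mathcal L_n(0;\mathcal D_{\rm sig})}.$$

Teng et al. treat this quantity as non-negative; see the discussion after their Assumption 4.2 and their Equation (17). We keep that convention. Appendix B shows that it costs no generality.

### 4.2. SGD under Convex and Smooth Regimes

**Settings.** Let $\theta_j$ be the run on $\mathcal D_{\rm noi}=(z_1,\dots,z_n)$. Its gradient noise, denoted $\sigma_w^2(j;\mathcal D_{\rm noi})$ by Teng et al., is

$$\sigma_j^2=\mathbb E\,\frac1n\sum_{i\in[n]}\big\|\nabla\ell(\theta_j;z_i)-\nabla\mathcal L_n(\theta_j;\mathcal D_{\rm noi})\big\|^2.$$

As in their setting, $\sigma_j^2\le\sigma^2=O(1)$ for all $j$. Put

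$$V=\sum_{j=0}^{t-1}\sigma_j^2,\qquad u=\sqrt{\frac1n\Big(1+\frac tn\Big)},\qquad \Delta=\sqrt{32\,e^{M^2}u^2\,V/t}.\tag{2}$$

Summing over $1\le j\le t$ instead changes $V$ by at most $\sigma^2$, which does not affect the hypothesis $V=o(n^2)$ below.

The next two assumptions are those of Teng et al., without their bound $c_3$ on the initial loss. In both, $c_1,c_2\ge0$ are constants and $\psi_1(n),\psi_2(n)\to0$.

**Assumption 4.1** (Excess Risk Decomposition). For $t\ge T_1$,

$$\mathbb E\mathcal E(\mathcal A_t(\mathcal D);\mathcal P)\le c_1\big[\mathbb E\mathcal E(\mathcal A_t(\mathcal D_{\rm noi});\mathcal P_{\rm noi})+\mathbb E\mathcal E(\mathcal A_t(\mathcal D_{\rm sig});\mathcal P_{\rm sig})\big]+\psi_1(n).$$

**Assumption 4.2** (Signal and Noise Training). For $t\ge T_2$,

$$\mathbb E\mathcal E(\mathcal A_t(\mathcal D_{\rm sig});\mathcal P_{\rm sig})\le c_2\,\mathbb E\mathcal E(\mathcal A_t(\mathcal D_{\rm noi});\mathcal P_{\rm noi})+\psi_2(n),$$

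and for $t\ge T_3$,

$$\mathbb E\mathcal L_n(\mathcal A_t(\mathcal D_{\rm noi});\mathcal D_{\rm noi})\le\mathbb E\mathcal L_n(0;\mathcal D_{\rm noi}).\tag{3}$$

**Theorem 4.3** (Convex, smooth, with SGD). *Let $\ell(\cdot;z)$ be convex and $M$-smooth for every $z$, and let Assumptions 4.1 and 4.2 hold. If $V=o(n^2)$, $t\ge\max\{T_1,T_2,T_3\}$ and $\eta\le1/\sqrt t$, then*

$$\mathbb E\mathcal E(\mathcal A_t(\mathcal D);\mathcal P)\le\psi(n):=c_1(1+c_2)\Big(2\sigma_t\Delta+\frac M2\Delta^2\Big)+\psi_1(n)+c_1\psi_2(n),\tag{4}$$

*and $\psi(n)\to0$ as $n\to\infty$. In particular, for every $c>0$,*

$$\mathbb E\mathcal E(\mathcal A_t(\mathcal D);\mathcal P)\le\frac{c\max\{u,u^2\}}{\sqrt t}\,\mathbb E\mathcal T_n^\alpha(\mathcal D,\mathcal A_t)+\psi(n).\tag{5}$$

Inequality (5) is Theorem 4.4 of Teng et al. (2023).

**About the order of the remainder.** Deleting the REF Complexity term does not worsen the order of $\psi$. If the gradient noise is non-increasing, as Teng et al. assume, then $\sigma_t^2\le V/t$. With $K=e^{M^2/2}$, this gives

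$$2\sigma_t\Delta+\frac M2\Delta^2\le\big(12Ku+16MK^2u^2\big)\frac Vt.$$

The order $(u+u^2)V/t$ is that of the remainder in their Equations (20) and (23).

**About the stepsize.** The original statement asks only for $\eta\le1/\sqrt t$, although its proof also uses $\eta<1/M$. Our proof covers the whole stated range. When $\eta\le2/M$, a gradient step on a convex $M$-smooth function is $1$-Lipschitz (Hardt et al., 2016). Using this fact in Step 2 replaces $K$, and the factor $e^{M^2}$ in (2), by $1$.

The assumptions reduce the theorem to a bound on the generalization gap of the noise run, which takes three steps. Step 1 writes the gap as the change in the contrast between the two coupled runs. Step 2 bounds the distance between the runs by contrast gradients at the visits to the replaced sample. Step 3 takes a second moment. The complete proof is in Appendix A.

*Remark 4.4* (Comparison to the original proof). Table 1 shows what becomes of each part of the original argument. The two optimization lemmas disappear because no uncentered gradient is ever estimated.

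*Table 1.* The two proofs, part by part.

| Teng et al. (2023), Appendix A | This paper |
|---|---|
| Reduction to the gap (Equation (13), Lemma A.1) | Kept |
| Gap bound with a tuned Young inequality (Lemma A.2) | Step 1 |
| Cited non-expansiveness and a tuned recursion (Lemmas A.4, A.5) | Steps 2 and 3 |
| Descent analysis of the cumulative gradient (Lemma A.3) | Not needed |
| Hessian analysis of the last gradient (Lemma A.6) | Not needed |
| Balancing and estimating three terms, with a split at $t=n^2$ (Equations (16)–(24)) | Inequality (6) |

## 5. Conclusion

Contrasting two training samples makes the stability of SGD depend on gradient noise alone, and the main theorem of Teng et al. (2023) follows in a few lines. The proof also shows that the hypotheses of that theorem already force the excess risk to vanish, whatever the value of REF Complexity. This does not bear on their experiments, and we have not treated their theorems on Langevin dynamics and linear regression. A lower bound on the excess risk in terms of REF Complexity would be a natural way to explain the correlations they observe.

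# Appendix

Appendix A contains the whole proof, and Appendix B discusses three side points. Throughout, $\theta_j$ is the run on $\mathcal D_{\rm noi}=(z_1,\dots,z_n)$, and $\mathcal L_n$ and $\mathcal L$ are its training loss and population risk. Sums over $j$ run from $0$ to $t-1$.

## A. Proof of Theorem 4.3

*Proof.* By (3), $\mathbb E\mathcal L_n(\theta_t)\le\mathbb E\mathcal L_n(0)=\mathcal L(0)$. Lemma A.1 below therefore gives

$$\mathbb E\mathcal E(\theta_t;\mathcal P_{\rm noi})=\mathbb E\mathcal L(\theta_t)-\mathcal L(0)\le\mathbb E[\mathcal L(\theta_t)-\mathcal L_n(\theta_t)]\le2\sigma_t\Delta+\frac M2\Delta^2.$$

Substituting this into Assumptions 4.1 and 4.2 yields (4). We have $\psi(n)\to0$ because $\sigma_t\le\sigma$ and

$$\frac{u^2V}{t}=\frac V{nt}+\frac V{n^2}\le\frac{\sigma^2}n+\frac V{n^2}\longrightarrow0.\tag{6}$$

Adding the non-negative REF Complexity term gives (5). ∎

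**Lemma A.1** (Bounding the gap via gradient noise). *If $\ell(\cdot;z)$ is convex and $M$-smooth for every $z$, and $\eta\le1/\sqrt t$, then, with $\Delta$ as in (2),*

$$\mathbb E[\mathcal L(\theta_t)-\mathcal L_n(\theta_t)]\le2\sigma_t\Delta+\frac M2\Delta^2.$$

*Proof.* Let $\theta_j'$ be the coupled run of Section 3.2, and put

$$h=\ell(\cdot;z_1)-\ell(\cdot;z_2),\qquad h'=\ell(\cdot;z_1')-\ell(\cdot;z_2).$$

Permuting the samples and relabeling the indices accordingly preserves their joint law and changes neither $\theta_j$ nor $\mathcal L_n$. So for every $i$,

$$\mathbb E\ell(\theta_j;z_i)=\mathbb E\mathcal L_n(\theta_j),\qquad\mathbb E\|\nabla\ell(\theta_j;z_i)-\nabla\mathcal L_n(\theta_j)\|^2=\sigma_j^2.$$

Taking $i=1,2$, and using the symmetry between the two runs, we obtain

$$\mathbb Eh(\theta_t)=0,\qquad\mathbb E\|\nabla h'(\theta_j')\|^2=\mathbb E\|\nabla h(\theta_j)\|^2\le4\sigma_j^2.\tag{7}$$

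**Step 1: the gap is a change in the contrast.** For the run $\theta'$, the sample $z_1$ is a test point and $z_2$ is a training point. Hence $\mathbb Eh(\theta_t')=\mathbb E[\mathcal L(\theta_t)-\mathcal L_n(\theta_t)]$. Smoothness of $\ell(\cdot;z_1)$ and convexity of $\ell(\cdot;z_2)$ give

$$h(\theta_t')\le h(\theta_t)+\langle\nabla h(\theta_t),\theta_t'-\theta_t\rangle+\frac M2\|\theta_t'-\theta_t\|^2.$$

Take expectations. By (7) and Cauchy–Schwarz, it remains to show that $\mathbb E\|\theta_t-\theta_t'\|^2\le\Delta^2$.

**Step 2: the runs differ by contrast gradients.** Let $b_j=\mathbf 1\{i_j=1\}$. Let $G_j$ be the gradient step on $z_{i_j}$ if $b_j=0$, and on $z_2$ if $b_j=1$. Then

$$\theta_{j+1}=G_j(\theta_j)-\eta b_j\nabla h(\theta_j),\qquad\theta_{j+1}'=G_j(\theta_j')-\eta b_j\nabla h'(\theta_j').$$

For $g=\nabla\ell(v;z)-\nabla\ell(w;z)$, convexity gives $\langle g,v-w\rangle\ge0$, so $\|v-w-\eta g\|^2\le(1+\eta^2M^2)\|v-w\|^2$. Thus $G_j$ is $e^{M^2/(2t)}$-Lipschitz. Unrolling from $\theta_0=\theta_0'$ gives

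$$\|\theta_t-\theta_t'\|\le e^{M^2/2}\,\eta\sum_jb_jX_j,\qquad X_j:=\|\nabla h(\theta_j)-\nabla h'(\theta_j')\|.\tag{8}$$

By (7), $\mathbb EX_j^2\le16\sigma_j^2$.

**Step 3: the second moment.** The variable $X_j$ is determined by the samples and $i_0,\dots,i_{j-1}$. The indicator $b_j$ is independent of these, with mean $1/n$ and variance at most $1/n$. The terms $(b_j-\frac1n)X_j$ are therefore orthogonal, and

$$\mathbb E\Big(\sum_jb_jX_j\Big)^2\le2\,\mathbb E\Big(\sum_j\big(b_j-\tfrac1n\big)X_j\Big)^2+2\,\mathbb E\Big(\frac1n\sum_jX_j\Big)^2\le2\Big(\frac1n+\frac t{n^2}\Big)\sum_j\mathbb EX_j^2\le32u^2V.$$

With (8) and $\eta^2\le1/t$, this gives $\mathbb E\|\theta_t-\theta_t'\|^2\le\Delta^2$. ∎

## B. Discussion

**Integrability.** All expectations in Lemma A.1 are finite. Since $\sigma_0<\infty$, the difference $\nabla\ell(0;z_1)-\nabla\ell(0;z_2)$ is square integrable, and by independence so is each of its terms. Smoothness and induction make every iterate and gradient square integrable. The losses are then integrable, because $|\ell(\theta;z)-\ell(0;z)|\le\|\nabla\ell(0;z)\|\|\theta\|+\frac M2\|\theta\|^2$.

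**The sign of REF Complexity.** Inequality (4) does not use the convention $\mathcal T_n^\alpha\ge0$. Suppose that the convention is dropped, and let $R_n$ denote the first term on the right of (5). The excess risk is non-negative, so (5) can hold with a vanishing remainder only if $R_n^-=\max\{-R_n,0\}\to0$. In that case (4) gives (5) with the vanishing remainder $\psi(n)+R_n^-$. Thus (4) implies the original inequality in every instance where that inequality is true.

**Sharpness of Lemma A.1.** Take $\ell(\theta;z)=\theta z$ with $z$ uniform on $\{-1,1\}$, and let $\eta=1/\sqrt t$ and $t\ge n$. Then $M=0$, $\sigma_j^2=1-1/n$, and the expected gap is exactly $\eta t/n=\sqrt t/n$. The lemma bounds it by $16\sqrt t/n$. The lemma is therefore tight up to a constant in this example, and the gap need not vanish if $V=o(n^2)$ is weakened to $V=O(n^2)$.
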